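\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\conv}{conv}

\title{Deterministic gradient sampling for DC functions:\\
nearly tight bounds in the dimension and the local DC constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many oracle calls a deterministic method needs to find a point whose Goldstein $\eps$-subdifferential contains an element of norm at most $\delta$. The objective is an $L$-Lipschitz function on $\R^n$ with initial gap $\Delta$. Around every $\eps$-ball, it is a difference of two unknown convex $\Lambda$-Lipschitz functions, where $3\delta \leq L \leq \Lambda$. By sampling subgradients along a curve that is steered by convex body chasing, we show that
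\[
    \Big(1+\frac{\Delta}{\eps\delta}\Big) \, \frac{\Lambda}{\delta} \, \min\Big\{\sqrt{n}, \frac{L}{\delta}\Big\}
\]
calls suffice, up to a factor $O(\sqrt{\ln(\Lambda/\delta)})$. Our main result is that every deterministic method needs this many calls, up to a factor $O(\ln(\Lambda/\delta))$. It holds whenever $L/\delta$, $\Delta/(\eps\delta)$ and $n/\ln(\Lambda/\delta)$ are sufficiently large and $\Delta/(\eps\delta)$ is at most a fixed power of $L/\delta$, with constants that depend only on this power.
\end{abstract}

\section{Introduction}

Descent methods for a locally Lipschitz continuous function $f : \R^n \rightarrow \R$ have to detect kinks that lie near the current iterate. This information is contained in the \emph{Goldstein $\eps$-subdifferential} $\partial_\eps f$ \cite{G1977}. If $\partial_\eps f(x)$ has an element of norm at most $\delta$, then $x$ is called \emph{$(\eps,\delta)$-critical}. Otherwise, a step of length $\eps$ can decrease $f$ by $\eps\delta$. Since a method only sees one subgradient at a time, its cost is decided by where it samples. The \emph{gradient sampling method} \cite{BLO2005} samples at random. Its deterministic counterpart \cite{MY2012,GP2021} searches along the current trial direction by bisection, and Gebken \cite{G2023} proved that a modified bisection is finite if $f$ is weakly lower semismooth. One motivation in \cite{G2023} is that random sampling spends more gradients than necessary, particularly when $n$ is large. This raises the question of how many gradients a deterministic method really needs, and how this number grows with $n$.

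Let $f$ be $L$-Lipschitz with $f(0) - \inf f \leq \Delta$. Ignoring logarithms, randomized methods find an $(\eps,\delta)$-critical point with $O(\Delta L^2/(\eps\delta^3))$ oracle calls \cite{ZLJSJ2020,DDLPY2022,CMO2023}, or with $O(n\Delta L/(\eps\delta^2))$ calls \cite{DDLPY2022}. Kornowski \cite{K2026a} showed that the first bound is optimal for zero-respecting methods if $n$ is of the order of this bound and $\Delta/(\eps\delta)$ is at most of order $(L/\delta)^2$. Deterministic methods have no dimension-free bound \cite{JKLSZ2023,TS2024}. In fact, they need exponentially many calls in $n$ \cite{K2026b,DY2026}, even if $f$ is continuously differentiable \cite{K2026b}. A useful answer thus requires a quantitative form of semismoothness. A natural one is that locally, $f$ is a \emph{difference of convex (DC)} functions with Lipschitz constant $\Lambda$. For $\Lambda \geq L$, the analysis of Kong and Lewis \cite{KL2022} then bounds the cost of a bisection-based method by $O(\Delta L^2 \Lambda/(\eps\delta^4))$. (They only need the DC property along line segments, and their oracle returns directional subgradients.)

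The goal of this article is to determine the deterministic complexity for this class. We show that, up to powers of $\ln(\Lambda/\delta)$, it equals
\begin{align} \label{eq:rate}
    \frac{\Delta \Lambda}{\eps \delta^2} \min\Big\{ \sqrt{n}, \frac{L}{\delta} \Big\},
\end{align}
provided that $L \leq \Lambda$, that $L/\delta$, $\Delta/(\eps\delta)$ and $n/\ln(\Lambda/\delta)$ are sufficiently large, and that $\Delta/(\eps\delta)$ is at most a fixed power of $L/\delta$. For the upper bound (Theorem \ref{thm:upper}), we replace the bisections along many rays by a single curve that turns as little as possible. For $\Lambda = O(L)$, the resulting deterministic bound is smaller than the dimension-dependent randomized bound of \cite{DDLPY2022} by a factor of about $\sqrt{n}$. The lower bound (Theorem \ref{thm:lower}) is our main result. It shows that the linear dependence on $\Lambda$, the factor $\min\{\sqrt{n},L/\delta\}$ and the number $\Delta/(\eps\delta)$ of descent steps are all unavoidable at the same time.

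We use several earlier ideas. Steering many short steps by an online algorithm is due to Cutkosky, Mehta and Orabona \cite{CMO2023}, who evaluate gradients at random points of these steps. Ji and Yuan \cite{JY2025} removed this randomness for weakly convex functions. Our estimate for the Steiner point is due to Bubeck, Klartag, Lee, Li and Sellke \cite{BKLLS2020}. For the lower bound, we hide the true gradient by small modifications around the queries as in \cite{JKLSZ2023,TS2024}, and we choose it almost orthogonal to their differences as in \cite{K2026b}. Chaining hard problems along a hidden path follows the pattern of \cite{V1993,CDHS2020,K2026a}. The main new difficulty is that every modification adds a kink, and summing the DC constants of these kinks loses the entire last factor in \eqref{eq:rate}. We avoid this loss by a convex interpolation result with a logarithmic Lipschitz constant, which we prove via the entropy of a Markov chain.

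The article is organized as follows. Section \ref{sec:basics} fixes the function class and the oracle model. In Section \ref{sec:upper} we derive the new sampling method and bound its cost. Section \ref{sec:lower} contains the lower bound, and Section \ref{sec:example} evaluates both bounds in two regimes. Open questions are collected in Section \ref{sec:conclusion}. The interpolation result is proven in Appendix \ref{sec:appendix}.

\section{Computing critical points of DC functions} \label{sec:basics}

In this section, we collect the notions used throughout the article. We write $B_\eps(x)$ for the closed Euclidean ball, $a_+ := \max\{a,0\}$, $\partial f$ for the Clarke subdifferential \cite{C1990} and
\[
    \partial_\eps f(x) := \conv\Big( \bigcup_{y \in B_\eps(x)} \partial f(y) \Big).
\]

\subsection{Slopes and DC constants}

We say that $f$ has \emph{slope at least $\gamma$} in the direction $v$ at $y$ if $\ip{\xi}{v} \geq \gamma$ for all $\xi \in \partial f(y)$. Such bounds add up under sums. For a maximum or minimum of finitely many functions, it suffices to check them for the functions that are active at $y$ (\cite{C1990}, Propositions 2.3.3 and 2.3.12). If $f$ has slope at least $\gamma > 0$ in the direction $v$ on all of $B_\eps(x)$, then every element of $\partial_\eps f(x)$ has norm at least $\gamma/\|v\|$.

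\begin{definition}
    A function $f : \R^n \rightarrow \R$ has \emph{DC constant at most $\Lambda$ at scale $\eps$} if for every $x \in \R^n$, there are convex $\Lambda$-Lipschitz functions $f_1, f_2 : \R^n \rightarrow \R$ with $f = f_1 - f_2$ on a neighborhood of $B_\eps(x)$. We denote by $\mathcal{F} = \mathcal{F}(n,L,\Lambda,\Delta,\eps)$ the set of all such functions that are $L$-Lipschitz and satisfy $f(0) - \inf f \leq \Delta$.
\end{definition}

Functions in $\mathcal{F}$ are semismooth, so they are covered by \cite{G2023}. The DC constant is invariant under $f \mapsto -f$. It is subadditive under sums, maxima and minima, since
\begin{align} \label{eq:dc_max}
    \max\{f_1 - f_2, g_1 - g_2\} = \max\{f_1 + g_2, g_1 + f_2\} - (f_2 + g_2).
\end{align}

\subsection{Deterministic methods}

A \emph{deterministic method} chooses each query point, and finally its output, as an arbitrary function of the parameters and of the previous answers of an oracle. It has no access to $f_1$ and $f_2$, and we only count oracle calls. The usual oracle returns $f(x)$ and one arbitrary element of $\partial f(x)$. Our upper bound does not use the function value. Our lower bound holds even if the oracle returns the \emph{germ} of $f$ at $x$, i.e., the class of all functions that agree with $f$ on some neighborhood of $x$. The germ determines $f(x)$ and the whole set $\partial f(x)$, so both bounds apply to the usual oracle.

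\section{Sampling along curves} \label{sec:upper}

In this section, we construct a method that attains \eqref{eq:rate} up to a logarithmic factor.

\subsection{Derivation of the method}

When the bisection in \cite{G2023} finds a new subgradient, the direction is updated and the search restarts from $x_0$. Instead, we keep the distance that was already covered and only correct the heading. This leads to Algorithm \ref{algo:curve}. All points $y_t$ lie in $B_\eps(x_0)$, so the report in step 2 is correct.

\begin{algorithm}[h]
    \caption{Sampling along a curve}
    \label{algo:curve}
    \begin{algorithmic}[1]
        \Require Point $x_0 \in \R^n$, radius $\eps > 0$, tolerance $\delta > 0$, number of samples $T \in \N$.
        \State Initialize $t = 0$ and $y_0 = x_0$.
        \State Compute $\xi_t \in \partial f(y_t)$. If $\conv(\{\xi_0,\dots,\xi_t\})$ has an element of norm at most $\delta$, then stop and report that $x_0$ is $(\eps,\delta)$-critical.
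        \State Choose $u_t \in B_1(0)$ with $\ip{\xi_t}{u_t} \leq -\delta/2$.
        \State Set $y_{t+1} = y_t + \frac{\eps}{T} u_t$ and $t = t+1$. If $t = T$ then return $y_T$. Otherwise go to step 2.
    \end{algorithmic}
\end{algorithm}

Whenever step 3 is reached, the set
\[
    U_t := \{ u \in B_1(0) : \ip{\xi_s}{u} \leq -\delta \ \ \forall s \leq t \}
\]
is nonempty, as it contains the normalized negative of the shortest element of $\conv(\{\xi_0,\dots,\xi_t\})$. We consider two rules for step 3:
\begin{enumerate}
    \item[(P)] $u_t$ is the projection of $u_{t-1}$ onto $\{u \in B_1(0) : \ip{\xi_t}{u} \leq -\delta/2\}$, where $u_{-1} := 0$.
    \item[(S)] $u_t := \E[h_t(G)G]$ is the \emph{Steiner point} of $U_t$, where $h_t(g) := \max_{u \in U_t} \ip{g}{u}$ and $G$ is a standard Gaussian vector in $\R^n$.
\end{enumerate}
Rule (S) is deterministic, since it is defined by an integral. It is admissible because Gaussian integration by parts gives $u_t = \E[\nabla h_t(G)] \in U_t$.

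\subsection{Proof of the upper bound}

A single step of the curve may cross a kink and increase $f$. Our first lemma shows that the total loss is controlled by the amount of turning, $\Theta := \sum_{t=1}^{T-1} \|u_t - u_{t-1}\|$.

\begin{lemma} \label{lem:descent}
    If $f \in \mathcal{F}$ and Algorithm \ref{algo:curve} returns $y_T$, then
    \[
        f(y_T) \leq f(x_0) - \frac{\eps\delta}{2} + \frac{\eps\Lambda(2+\Theta)}{T}.
    \]
\end{lemma}
\begin{proof}
    Write $f = f_1 - f_2$ near $B_\eps(x_0)$. By the sum rule, $\xi_t = p_t - q_t$ with $p_t \in \partial f_1(y_t)$ and $q_t \in \partial f_2(y_t)$ for $t < T$. Let $p_T \in \partial f_1(y_T)$. Convexity of $f_1$ and $f_2$ yields
    \[
        \frac{T}{\eps} \big( f(y_{t+1}) - f(y_t) \big) \leq \ip{p_{t+1} - q_t}{u_t} \leq -\frac{\delta}{2} + \ip{p_{t+1} - p_t}{u_t}.
    \]
    The claim follows by summing over $t$, since
    \[
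        \sum_{t=0}^{T-1} \ip{p_{t+1} - p_t}{u_t} = \ip{p_T}{u_{T-1}} - \ip{p_0}{u_0} + \sum_{t=1}^{T-1} \ip{p_t}{u_{t-1} - u_t} \leq \Lambda(2+\Theta). \qedhere
    \]
\end{proof}

Keeping $\Theta$ small is a convex body chasing problem. Part (i) of the next lemma is the classical length estimate for Fej\'er monotone sequences, and part (ii) is from \cite{BKLLS2020}. We include the short proofs.

\begin{lemma} \label{lem:turning}
    Let $f \in \mathcal{F}$ and $\delta \leq L$, and assume that Algorithm \ref{algo:curve} returns $y_T$. Then
    \begin{enumerate}
        \item[(i)] $\Theta \leq 2L/\delta$ for rule \emph{(P)},
        \item[(ii)] $\Theta \leq 2\sqrt{n \ln T} + \sqrt{2n}$ for rule \emph{(S)}.
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i) Let $a \in \frac{3}{4} U_{T-1}$ and $r := \delta/(4L)$. Every set onto which we project contains $B_r(a)$, so $\|u_t - a - re\| \leq \|u_{t-1} - a - re\|$ for all unit vectors $e$. Squaring and optimizing over $e$ gives
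    \[
        2r\|u_t - u_{t-1}\| \leq \|u_{t-1} - a\|^2 - \|u_t - a\|^2.
    \]
    Hence $2r\Theta \leq \|a\|^2 \leq 1$.

    (ii) Since $U_t \subseteq U_{t-1} \subseteq B_1(0)$, the variable $X_t := h_{t-1}(G) - h_t(G)$ lies in $[0,2\|G\|]$. For a unit vector $e$ and $R \geq 0$ we have $\E[(\ip{G}{e} - R)_+^2] \leq \frac{1}{2}\exp(-R^2/2)$. By the Cauchy--Schwarz inequality,
    \[
        \ip{u_{t-1} - u_t}{e} = \E[X_t \ip{G}{e}] \leq R \, \E[X_t] + \sqrt{2n} \exp(-R^2/4).
    \]
    Furthermore, $\sum_t \E[X_t] \leq \E[h_0(G)] \leq \sqrt{n}$, because $\E[h_{T-1}(G)] \geq 0$. Now choose $R = 2\sqrt{\ln T}$.
\end{proof}

Combining both lemmas yields the upper bound.

\begin{theorem} \label{thm:upper}
    Let $3\delta \leq L \leq \Lambda$, $\lambda := \ln(\Lambda/\delta)$ and
    \[
        T := \Big\lceil \frac{40\Lambda}{\delta} \min\Big\{ \sqrt{n\lambda}, \frac{L}{\delta} \Big\} \Big\rceil.
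    \]
    Use rule \emph{(P)} if $L/\delta \leq \sqrt{n\lambda}$ and rule \emph{(S)} otherwise. Start Algorithm \ref{algo:curve} at $0$ and restart it at every point it returns. Then for every $f \in \mathcal{F}$, an $(\eps,\delta)$-critical point is reported after at most $(1 + 4\Delta/(\eps\delta)) \, T$ subgradient evaluations.
\end{theorem}
\begin{proof}
    Consider a run that returns $y_T$. For rule (P) we have $2 + \Theta \leq 4L/\delta$. If rule (S) is used, then $T \leq 41(\Lambda/\delta)^2$. Since $\lambda \geq 1$, this gives $\ln T \leq 6\lambda$ and $2 + \Theta \leq 10\sqrt{n\lambda}$. In both cases $T \geq 4\Lambda(2+\Theta)/\delta$, so by Lemma \ref{lem:descent}, the run decreases $f$ by at least $\eps\delta/4$. There are at most $4\Delta/(\eps\delta)$ such runs.
\end{proof}

\section{A lower bound for all deterministic methods} \label{sec:lower}

In this section, we show that Theorem \ref{thm:upper} is nearly optimal. We first make a single descent step expensive, and then show how to multiply the number of steps while adding only a few variables. To simplify signs, we construct functions that are hard to \emph{increase}. All queries are answered by germs.

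\begin{definition} \label{def:hard}
    Let $0 < \rho \leq 1/100$ and $0 < \mu \leq 1$. A set $\mathcal{H}$ of functions $\R^d \rightarrow \R$ is a \emph{hard family of type $(d,\rho,\mu,\alpha,\beta,N)$} if there is a function $P : \R^d \rightarrow (-\infty,0]$ with $P(0) = 0$ such that:
    \begin{enumerate}
        \item[(H1)] $P \leq \zeta \leq P + 11$ for all $\zeta \in \mathcal{H}$.
        \item[(H2)] For all $\zeta \in \mathcal{H}$ and $x \in \R^d$, we have $\zeta > 4$ on $B_\rho(x)$, or there is a unit direction in which $\zeta$ has slope at least $\mu$ on $B_\rho(x)$.
        \item[(H3)] $P$ and all $\zeta \in \mathcal{H}$ are $\alpha$-Lipschitz and have DC constant at most $\beta$ at scale $\rho$.
        \item[(H4)] For every deterministic method, there is some $\zeta \in \mathcal{H}$ such that $\zeta \leq 3$ at the first $N$ points queried by the method when it is applied to $\zeta$.
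    \end{enumerate}
\end{definition}

\subsection{The cost of a single step}

We will answer $Km$ queries with false gradients whose norm is of order $\sqrt{K}$. Each of them requires a kink. Summing up the kinks gives a DC constant of order $mK^{3/2}$, whereas we can only afford about $m\sqrt{K}$. The following lemma, proven in Appendix \ref{sec:appendix}, provides $K$ kinks for almost the price of one.

\begin{lemma} \label{lem:interpolation}
    Let $x_1,\dots,x_K \in \R^\nu$ and let $e_1,\dots,e_K \in \R^\nu$ be orthonormal with $\ip{e_k}{x_j} = 0$ for all $j < k$. Then there is a convex $(1 + \sqrt{\ln K})$-Lipschitz function $q : \R^\nu \rightarrow \R$ such that for every $k$, the set $\partial q(x_k)$ contains a translate of the segment $[0,e_k]$.
\end{lemma}

The number of queries may be far larger than the dimension, so a new gradient cannot be orthogonal to all previous queries. We therefore split the queries into $m$ classes and only enforce orthogonality within each class.

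\begin{lemma} \label{lem:base}
    There is an absolute constant $C$ with the following property. Let $K, m \in \N$, $N := Km$, $\theta := 2\ln(32N^2)$ and $\nu := \lceil 10^6 K\theta \rceil$. Then there is a hard family of type
    \[
        \Big( 2\nu, \ \tfrac{1}{100}, \ \tfrac{1}{30}, \ 3\sqrt{K}, \ Cm\sqrt{K}\big(1+\sqrt{\ln K}\big), \ N \Big).
    \]
\end{lemma}
\begin{proof}
    Write $x = (x',x'') \in \R^\nu \times \R^\nu$ and let $P(x) := -2\|x'\|$. Fix a deterministic method, which w.l.o.g.\ queries $N$ distinct points $x_1,\dots,x_N$. We construct a function
    \begin{align} \label{eq:base}
        \zeta(x) = \min\{ 2 + Z(x), \ 11 - 2\|x'\| \}
    \end{align}
    for this method, and let $\mathcal{H}$ consist of all functions obtained in this way. The query $x_t$ is answered as if
    \begin{align} \label{eq:germ}
        Z(x) = \ip{g_t}{x'' - x_t''} \quad \text{near } x_t,
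    \end{align}
    with $g_t$ defined below. Once $Z$ is consistent with \eqref{eq:germ}, we have $\zeta(x_t) \leq 2$ for all $t$, which gives (H4). We use Hoeffding's inequality: if $G$ has independent uniform entries in $\{-1,1\}$, then $|\ip{a}{G}| \leq \sqrt{\theta}\|a\|$ fails with probability at most $2\exp(-\theta/2) = 1/(16N^2)$ for every fixed $a$.

    \emph{Step 1: The false gradients.} Identify $t = (k-1)m + i$ with the pair $(k,i)$, where $1 \leq k \leq K$ and $1 \leq i \leq m$. Let $G_1,\dots,G_K$ be independent and uniform in $\{-1,1\}^\nu$. For $t = (k,i)$, let $S_t$ be the span of all $x''_{(j,i)}$, $e_{(j,i)}$ and $G_j$ with $j < k$. Let $e_t$ be a unit vector in $S_t^\perp$ that maximizes $\ip{\cdot}{G_k}$, and set $g_t := 3\sqrt{K} e_t$.

    The space $S_t$ has dimension at most $3K$ and is determined by $G_1,\dots,G_{k-1}$, while $e_t$ is determined by $G_1,\dots,G_k$. We apply Hoeffding's inequality conditionally to an orthonormal basis of each $S_t$ and to each $e_t$, i.e., at most $4N^2$ times. With probability at least $3/4$, the following holds for all $t = (k,i)$: the projection of $G_k$ onto $S_t$ has squared norm at most $3K\theta$, and $|\ip{e_t}{\sum_{j>k} G_j}| \leq \sqrt{K\theta}$. By Markov's inequality, $\bar{G} := \sum_j G_j$ satisfies $\|\bar{G}\|^2 \leq 2K\nu$ with probability at least $1/2$. Fix an outcome with both properties. This fixes all queries, and
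    \[
        \ip{e_t}{\bar{G}} \geq \sqrt{\nu - 3K\theta} - \sqrt{K\theta} \geq \sqrt{\nu}/2.
    \]
    Thus the unit vector $w := \bar{G}/\|\bar{G}\|$ satisfies
    \begin{align} \label{eq:margin}
        \ip{g_t}{w} \geq 1 \quad \forall t.
    \end{align}

    \emph{Step 2: The hidden direction.} Let $\eta := 10^{-3}/\sqrt{K} \geq \sqrt{\theta/\nu}$ and $x_0' := 0$. By Hoeffding's inequality, there is a unit vector $u \in \nu^{-1/2}\{-1,1\}^\nu$ with
    \begin{align} \label{eq:almost_orth}
        |\ip{u}{x_s' - x_t'}| \leq \eta\|x_s' - x_t'\| \quad \forall s,t \in \{0,\dots,N\}.
    \end{align}
    Let $r > 0$ be at most a quarter of every nonzero distance between the points $x_t'$, and let
    \[
        E(x') := \min_{0 \leq t \leq N} \big( -\ip{u}{x_t'} + 2\eta(\|x' - x_t'\| - r)_+ \big).
    \]
    By \eqref{eq:almost_orth}, $E = -\ip{u}{x_t'}$ on $B_r(x_t')$ for every $t$. In particular, $E(0) = 0$. The function $E$ is $2\eta$-Lipschitz, and by subadditivity, its DC constant is at most $2\eta(N+1) \leq m\sqrt{K}$.

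    \emph{Step 3: The kinks.} For each $i$, Lemma \ref{lem:interpolation} applies to the points $x''_{(k,i)}$ and the vectors $e_{(k,i)}$, $1 \leq k \leq K$, and yields a function $q_i$. The convex function
    \[
        q(x) := 3\sqrt{K} \sum_{i=1}^m q_i(x'') + 3\eta \sum_{t=1}^N \|x - x_t\|
    \]
    is Lipschitz with constant $\beta_0 := 4m\sqrt{K}(1+\sqrt{\ln K})$. Adding subgradient inequalities for its summands, we obtain affine $\beta_0$-Lipschitz functions $l_t$ with $l_t(x_t) = q(x_t)$ and
    \[
        q(x) \geq l_t(x) + \ip{g_t}{x'' - x_t''}_+ + 3\eta\|x - x_t\| \quad \forall x.
    \]
    Let $a_t(x) := \ip{(-u,g_t)}{x - x_t}$ and $c_t(x) := a_t(x)_+ + \eta\|x - x_t\|$. Together with \eqref{eq:almost_orth}, the previous inequality gives
    \[
        (l_s + c_s)(x_s) = q(x_s) > (l_t + c_t)(x_s) \quad \forall s \neq t.
    \]
    Choose $\tau \in (0,1/100]$ so small that $\tau/\eta \leq r$, that the balls $B_{\tau/\eta}(x_s)$ are disjoint, and that $l_s + c_s > l_t + c_t$ on $B_{\tau/\eta}(x_s)$ for all $s \neq t$. Define
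    \[
        \omega_t := \max\{c_t, \tau + a_t\} - \max\{c_t, \tau\}.
    \]
    Distinguishing the signs of $a_t(x)$ shows that $\omega_t(x)$ is the projection of $a_t(x)$ onto the interval with endpoints $\pm(\tau - \eta\|x - x_t\|)_+$. Hence $|\omega_t| \leq \tau$, $\omega_t = a_t$ near $x_t$, and almost everywhere, $\nabla\omega_t$ equals $(-u,g_t)$ or has norm at most $\eta$. Outside of $B_{\tau/\eta}(x_t)$, both maxima in the definition of $\omega_t$ equal $c_t$. It follows that
    \begin{align} \label{eq:bumps}
        \sum_t \omega_t = \max_t \big( l_t + \max\{c_t, \tau + a_t\} \big) - \max_t \big( l_t + \max\{c_t, \tau\} \big).
    \end{align}
    Indeed, both sides vanish outside of the balls, and on $B_{\tau/\eta}(x_s)$, both outer maxima are attained at $t = s$. So $\sum_t \omega_t$ has DC constant at most $\beta_0 + 5\sqrt{K}$.

    \emph{Step 4: Verification.} Let $Z(x) := \ip{u}{x'} + E(x') + \sum_t \omega_t(x)$. Since $E$ is constant on the support of each $\omega_t$, condition \eqref{eq:germ} holds, and by \cite{C1990}, Theorem 2.5.1,
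    \begin{align} \label{eq:subgrad_Z}
        \partial Z(x) \subseteq \conv\big( B_{2\eta}((u,0)) \cup \{(0,g_1),\dots,(0,g_N)\} \big) \quad \forall x.
    \end{align}
    With Steps 2 and 3, this proves (H3). Moreover,
    \begin{align} \label{eq:close}
        |Z(x) - \ip{u}{x'}| \leq 0.002\|x'\| + 0.01,
    \end{align}
    which implies (H1). It remains to show (H2) for $\rho = 1/100$.

    If $\|x'\| > 10$, then by \eqref{eq:close}, only the second term in \eqref{eq:base} is active on $B_\rho(x)$. It has slope at least $1$ in the direction $(-x'/\|x'\|,0)$. Now let $\|x'\| \leq 10$ and assume that $\zeta \leq 4$ somewhere in $B_\rho(x)$. By \eqref{eq:close}, $\zeta \leq 4.2$ on this ball. Let $v := (3u - x', w)$, so that $\|v\| \leq 14$, and let $y \in B_\rho(x)$. If the first term in \eqref{eq:base} is active at $y$, then $Z(y) \leq 2.2$ and $\ip{u}{x'} \leq 2.25$. By \eqref{eq:margin} and \eqref{eq:subgrad_Z}, its slope in the direction $v$ is at least $\min\{0.75 - 28\eta, 1\} \geq 1/2$. If the second term is active, then $\|y'\| \geq 3.4$, and its slope is at least $2(\|y'\| - 3.01) \geq 1/2$. This proves (H2).
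\end{proof}

\subsection{Multiplying the number of steps}

Next, we place copies of a hard family in a chain of convex ``rooms''. The exit of each room stays invisible until the copy belonging to this room has been increased above $3$. All copies use the same variable, and a small ball sees at most two of them. As a result, the dimension and the DC constant are not multiplied by the number of rooms.

\begin{lemma} \label{lem:amplify}
    Let $M \in \N$. If there is a hard family of type $(d,\rho,\mu,\alpha,\beta,N)$, then there is one of type
    \[
        \Big( d + d', \ \frac{\rho}{20M}, \ 10^{-12}\mu, \ \alpha + 123M, \ 3(\beta + 123M), \ MN \Big), \quad d' := \lfloor \log_2(MN) \rfloor + 2.
    \]
\end{lemma}
\begin{proof}
    Let $\mathcal{H}$ and $P$ be as in Definition \ref{def:hard}, and let $J := 4M$ and $\sigma := 10^{-6}$.

    \emph{Step 1: The rooms.} A maximal subset of $B_{42}(0) \subseteq \R^{d'-1}$ with mutual distances at least $21$ has at least $2^{d'-1} > MN$ elements, by comparison of volumes. We lift it to the sphere of radius $100$ in $\R^{d'}$ by adding a positive first coordinate, and call the result $V$. The elements of $V$ have mutual distances at least $21$, first coordinate above $90$ and an angle below $25^\circ$ to the first axis.

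    Given $v_1,\dots,v_J \in V$, let $y_0 := p_0 := 0$, $\Omega_0 := B_{1000}(0)$ and, for $1 \leq b \leq J$,
    \begin{align*}
        &p_b := y_{b-1} + v_b, \qquad y_b := y_{b-1} + 1000v_b, \\
        &\Omega_b := \bigcup_{s \in [1,1000]} B_s(y_{b-1} + sv_b) = \conv\big( B_1(p_b) \cup B_{1000}(y_b) \big).
    \end{align*}
    Let $D_b$ be the distance function of $\Omega_b$. We need the following facts for $z \in \R^{d'}$.
    \begin{enumerate}
        \item[(G1)] $B_1(p_b) \subseteq \Omega_b$, and $B_1(p_{b+1}) \subseteq \Omega_b$ for $b < J$. If $D_b(z) \leq 5$, then $\Omega_b \subseteq B_{2 \cdot 10^5}(z)$ and $D_j(z) > 5$ for $|j - b| \geq 2$. Moreover, $\sigma\|z\| \leq M + D_b(z)$ for all $z$.
        \item[(G2)] For given $z$ and $y_{b-1}$, at most one choice of $v_b \in V$ yields $D_b(z) \leq 4$.
        \item[(G3)] If $B_1(p) \subseteq \Omega_b$, then $-D_b$ has slope at least $0$ in the direction $p - z$ on $B_\rho(z)$. At points of this ball with $D_b > 0$, the slope is at least $1/2$.
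        \item[(G4)] Let $0 < D_b(z) \leq 5$, and let $b = 0$ or $z \notin \Omega_{b-1}$. Then $-\|\cdot\|$ has slope at least $1$ in the direction $p_b - z$ on $B_\rho(z)$.
    \end{enumerate}
    The separation in (G1) holds because for $j \geq i+2$, the first coordinate is at most $(y_i)_1 + 1000$ on $\Omega_i$ and at least $(y_i)_1 + 90000$ on $\Omega_j$. The rest of (G1) follows from $\|v_b\| = 100$.

    If $D_b(z) \leq 4$, then $(z - y_{b-1})/s \in B_5(v_b)$ for some $s \geq 1$. So $100(z - y_{b-1})/\|z - y_{b-1}\|$ lies in $B_{10}(v_b)$, which proves (G2).

    For (G3), let $y \in B_\rho(z)$ and $0 \neq \xi \in \partial D_b(y)$. By convexity, $0 = D_b(p + \xi/\|\xi\|) \geq \ip{\xi}{p - y} + \|\xi\|$. Hence $\ip{-\xi}{p - z} \geq \|\xi\|/2$, and $\|\xi\| = 1$ if $D_b(y) > 0$.

    Fact (G4) is clear for $b = 0$. For $b \geq 1$, write $z = y_{b-1} + sv_b + e$ with $s \geq 1$ and $\|e\| \leq s + 5$. Since $\|z - y_{b-1}\| > 1000$, we have $s > 9$, and thus $z - p_b \in (s-1)B_2(v_b)$. So $z - p_b$, $p_b$ and their sum $z$ have angles below $30^\circ$ to the first axis, and $\|z\| \geq \|z - p_b\| \geq 784$. This gives $\ip{y/\|y\|}{z - p_b} \geq \|z - p_b\|/3 \geq 1$ for $y \in B_\rho(z)$.

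    \emph{Step 2: The functions.} Given $\zeta_0,\dots,\zeta_J \in \mathcal{H}$, we define for $(z,x) \in \R^{d'} \times \R^d$
    \begin{align*}
        \hat{P}(z,x) &:= P(x) - \sigma\|z\|, \\
        \psi_b(z) &:= 20(M+b) - D_b(z) - 120M(D_b(z) - 1)_+, \\
        \tilde{\varphi}_b(z,x) &:= \psi_b(z) - 4 + \zeta_b(x), \\
        \varphi_b(z,x) &:= \psi_b(z) - \min\{D_{b+1}(z), 4\} + \min\{\zeta_b(x), 4 - \sigma D_{b+1}(z)\} \quad (b < J),
    \end{align*}
    as well as $\varphi_J := \tilde{\varphi}_J$ and
    \[
        \hat{\zeta} := \max\{\hat{P}, \varphi_0, \dots, \varphi_J\}.
    \]
    The new family consists of the functions $\hat{\zeta}(20M\,\cdot)/(20M)$ for all choices of the $v_b$ and $\zeta_b$, with $\hat{P}$ rescaled in the same way. This rescaling divides radii and values by $20M$ and preserves slopes, Lipschitz constants and DC constants. We can thus work with $\hat{\zeta}$, the radius $\rho$ and the thresholds $220M$, $80M$ and $60M$ in place of $11$, $4$ and $3$.

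    By (H1) and (G1), both $\varphi_b$ and $\tilde{\varphi}_b$ are bounded above by
    \[
        \psi_b + P + 11 \leq \hat{P} + 112M - 120M(D_b - 1)_+.
    \]
    This proves (H1) for the new family. Where $D_b \leq 1$, we have $\varphi_b \geq 20(M+b) - 5 + P$ by (H1), (G1) and $P \leq 0$. Comparing these bounds, we obtain:
    \begin{enumerate}
        \item[(A1)] Where $D_b \geq 2$, both $\varphi_b$ and $\tilde{\varphi}_b$ are smaller than $\hat{P}$.
        \item[(A2)] Where $D_b \leq 1$, the function $\varphi_b$ is larger than $\hat{P}$ and than all $\varphi_j$ with $j < b$.
    \end{enumerate}
    Each of $\hat{P}, \varphi_0, \dots, \varphi_J$ is $(\alpha + 123M)$-Lipschitz and has DC constant at most $\beta + 123M$ at scale $\rho$. By (G1) and (A1), at most three of them are active near any ball of radius $\rho$. So (H3) follows from \eqref{eq:dc_max}.

    \emph{Step 3: Proof of (H2).} Fix $(z,x)$. All slopes in this step are taken on $B_\rho(z) \times B_\rho(x)$.

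    \emph{Case 1: $D_j(z) > 5$ for all $j$.} Only $\hat{P}$ is active, and it has slope at least $\sigma/2$ in the direction $(-z/\|z\|,0)$.

    \emph{Case 2: There is some $j$ with $D_j(z) \leq 1/2$ and $D_i(z) > 3$ for all $i > j$.} By (A1) and (A2), only $\varphi_j$ is active. Let $w := 0$ if $\zeta_j > 4$ on $B_\rho(x)$, and let $w$ be the unit direction from (H2) for $\zeta_j$ otherwise.

    If $j < J$, we use the direction $(p_{j+1} - z, w)$. By (G3), the first two terms of $\varphi_j$ have slope at least $0$, and $4 - \sigma D_{j+1}$ has slope at least $\sigma/2$. The function $\zeta_j$ can only be active in the last term if $w \neq 0$, and then it has slope at least $\mu$. If $j = J$, then either $w = 0$ and $\hat{\zeta} > 100M - 1 > 80M$ on the whole set, or $\varphi_J$ has slope at least $\mu$ in the direction $(0,w)$.

    \emph{Case 3: Neither of the above holds.} Let $b$ be the largest index with $D_b(z) \leq 5$. Only $\hat{P}$, $\varphi_b$ and, if $b \geq 1$, $\varphi_{b-1}$ can be active. As we are not in Case 2, $D_b(z) > 1/2$. We use the direction $(p_b - z, 0)$. By (G3), $\psi_b$ has slope at least $1/2$. The second term of $\varphi_b$ is constant by the choice of $b$, and the third has slope at least $-\sigma\|p_b - z\| \geq -1/4$. So $\varphi_b$ has slope at least $1/4$. By (G3), all terms of $\varphi_{b-1}$ have slope at least $0$. There are two possibilities:
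    \begin{itemize}
        \item $b = 0$ or $D_{b-1}(z) > 1/2$. Then $\hat{P}$ has slope at least $\sigma$ by (G4). If $b \geq 1$, the term $\psi_{b-1}$ of $\varphi_{b-1}$ has slope at least $1/2$.
        \item $b \geq 1$ and $D_{b-1}(z) \leq 1/2$. Then $\hat{P}$ is inactive by (A2). As we are not in Case 2, $D_b(z) \leq 3$. So the second term of $\varphi_{b-1}$ equals $-D_b$ and has slope at least $1/2$.
    \end{itemize}
    In summary, unless $\hat{\zeta} > 80M$ on the whole set, $\hat{\zeta}$ has slope at least $\sigma\mu/2$ in a direction of norm at most $2 \cdot 10^5 + 1$. This proves (H2).

    \emph{Step 4: Proof of (H4).} Fix a deterministic method and split its first $MN$ queries into stages $b = 0,\dots,M-1$ of $N$ queries each. At the beginning of stage $b$, the vectors $v_1,\dots,v_b$ and the functions $\zeta_0,\dots,\zeta_{b-1}$ are fixed. During this stage, we answer with germs of
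    \begin{align} \label{eq:stage}
        \max\{\hat{P}, \varphi_0, \dots, \varphi_{b-1}, \tilde{\varphi}_b\}.
    \end{align}
    The germ of \eqref{eq:stage} at $(z,x)$ is determined by the germ of $\zeta_b$ at $x$. Hence the stage defines a deterministic method for $\zeta_b$, and by (H4) we can fix $\zeta_b \in \mathcal{H}$ with $\zeta_b(x) \leq 3$ at all queries $(z,x)$ of the stage. By (G2) and $|V| > MN$, we can then fix $v_{b+1}$ such that $D_{b+1}(z) > 4$ at all queries made so far. After the last stage, we choose $v_{M+1},\dots,v_J$ one by one with the same property, and $\zeta_M,\dots,\zeta_J$ arbitrarily.

    Let $(z,x)$ be a query of stage $b$. Then $D_j(z) > 4$ for all $j > b$, so these $\varphi_j$ are inactive nearby. If $D_b(z) > 2$, then the same is true for $\varphi_b$ and $\tilde{\varphi}_b$. Otherwise, (G1) gives $4 - \sigma D_{b+1}(z) > 3 \geq \zeta_b(x)$, so $\varphi_b = \tilde{\varphi}_b$ nearby. Thus $\hat{\zeta}$ agrees with \eqref{eq:stage} near $(z,x)$, and all answers were correct. Finally, $\hat{\zeta}(z,x) \leq 20(M+b) + 4 \leq 60M$.
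\end{proof}

\subsection{Proof of the lower bound}

Applying Lemma \ref{lem:amplify} $k$ times multiplies the number of queries by $M^k$, but only adds $O(kM)$ to the Lipschitz constant. This allows us to prove our main result.

\begin{theorem} \label{thm:lower}
    For every $k \in \N$ there is a constant $C_k$ with the following property. Assume that
    \begin{align} \label{eq:regime}
        C_k\delta \leq L \leq \Lambda, \qquad C_k \leq \frac{\Delta}{\eps\delta} \leq \Big(\frac{L}{\delta}\Big)^k, \qquad n \geq C_k \ln\frac{\Lambda}{\delta}.
    \end{align}
    Then every deterministic method that outputs an $(\eps,\delta)$-critical point for all $f \in \mathcal{F}(n,L,\Lambda,\Delta,\eps)$ needs at least
    \[
        \frac{1}{C_k \ln(\Lambda/\delta)} \cdot \frac{\Delta\Lambda}{\eps\delta^2} \min\Big\{ \sqrt{n}, \frac{L}{\delta} \Big\}
    \]
    oracle calls for some $f$ in this class, even if the oracle returns germs.
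\end{theorem}
\begin{proof}
    Let $\lambda := \ln(\Lambda/\delta)$. We first choose $c \in (0,1)$ sufficiently small and then $C_k \geq 3$ sufficiently large, both depending only on $k$. The constants in $O_k(\cdot)$ depend only on $k$, and not on $c$. Let
    \[
        M := \Big\lfloor c \Big(\frac{\Delta}{\eps\delta}\Big)^{1/k} \Big\rfloor, \quad
        K := \Big\lfloor c^2 \min\Big\{ \frac{n}{\lambda}, \frac{L^2}{\delta^2}, \frac{\Lambda^2}{\delta^2\lambda} \Big\} \Big\rfloor, \quad
        m := \Big\lfloor \frac{c\Lambda}{\delta\sqrt{K\lambda}} \Big\rfloor.
    \]
    By \eqref{eq:regime}, we have $1 \leq M \leq cL/\delta$ and $K \geq 1$, and the definition of $K$ gives $m \geq 1$. Lemma \ref{lem:base}, followed by $k$ applications of Lemma \ref{lem:amplify}, yields a hard family $\mathcal{H}$ of type $(d,\rho,\mu,\alpha,\beta,N)$ with $\mu = 10^{-12k}/30$ and $N = M^kKm \leq (\Lambda/\delta)^{k+3}$. Since $\ln N = O_k(\lambda)$, the other parameters satisfy
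    \begin{align*}
        d &= O_k(K\lambda) = O_k(cn), & 1/\rho &= 100(20M)^k = O_k\big(c\Delta/(\eps\delta)\big), \\
        \alpha &= O_k(\sqrt{K} + M) = O_k(cL/\delta), & \beta &= O_k(m\sqrt{K\lambda} + M) = O_k(c\Lambda/\delta).
    \end{align*}
    For small $c$ we have $d \leq n$. By adding variables on which the functions do not depend, we may assume that $d = n$. For $\zeta \in \mathcal{H}$ let
    \[
        f(x) := -\frac{2\delta\eps}{\mu\rho} \, \zeta\Big(\frac{\rho x}{\eps}\Big).
    \]
    Then $f$ is $(2\delta\alpha/\mu)$-Lipschitz and has DC constant at most $2\delta\beta/\mu$ at scale $\eps$. By (H1), $\zeta(0) \geq 0$ and $\zeta \leq 11$, so $f(0) - \inf f \leq 22\delta\eps/(\mu\rho)$. For small $c$, it follows that $f \in \mathcal{F}$.

    Suppose that a method makes fewer than $N$ calls for every function in $\mathcal{F}$, and regard its output $x$ as one more query. By (H4), there is some $\zeta \in \mathcal{H}$ for which $\zeta(\rho x/\eps) \leq 3$. By (H2), every element of $\partial_\eps f(x)$ then has norm at least $2\delta$, so the method fails. Thus $N$ calls are necessary. Using $\lfloor a \rfloor \geq a/2$ for $a \geq 1$, as well as $\lambda \geq 1$ and $\Lambda \geq L$, we obtain
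    \[
        N \geq \Big(\frac{c}{2}\Big)^{k+1} \frac{\Delta}{\eps\delta} \cdot \frac{\Lambda}{\delta} \sqrt{\frac{K}{\lambda}}
        \quad \text{and} \quad
        \sqrt{K} \geq \frac{c}{\sqrt{2\lambda}} \min\Big\{ \sqrt{n}, \frac{L}{\delta} \Big\}. \qedhere
    \]
\end{proof}

\section{Example} \label{sec:example}

In this section, we compare Theorems \ref{thm:upper} and \ref{thm:lower} with the earlier bounds, omitting logarithmic factors.

\begin{example}
    \begin{enumerate}
        \item[(a)] Let $\Delta = L = \Lambda = 1$, $\eps = \delta$ and $n = \lceil \delta^{-a} \rceil$ for a fixed $a > 0$. For small $\delta$, condition \eqref{eq:regime} holds with $k = 2$. The bound for bisection in \cite{KL2022} is $\delta^{-5}$, and the better of the two randomized bounds in \cite{DDLPY2022} is $\delta^{-3-\min\{a,1\}}$. By our results, the deterministic complexity is
        \[
            \delta^{-3-\min\{a/2,\,1\}}.
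        \]
        In particular, it stops growing with the dimension at $n \approx \delta^{-2}$.
        \item[(b)] Assume \eqref{eq:regime} and $n \geq L^2/\delta^2$. Randomized methods need at most $\Delta L^2/(\eps\delta^3)$ calls, regardless of $\Lambda$, while the deterministic complexity is $\Delta L\Lambda/(\eps\delta^3)$. The ratio $\Lambda/L$ measures how much steeper the convex components are than their difference.
    \end{enumerate}
\end{example}

\section{Conclusion and future work} \label{sec:conclusion}

We determined the number of oracle calls that deterministic methods need for functions with a bounded local DC constant. In the regime \eqref{eq:regime} with fixed $k$, our upper and lower bounds differ by a factor of order at most $\ln^{3/2}(\Lambda/\delta)$.

Several questions remain open. First, we do not know the exact logarithmic factor, or the complexity for $n \ll \ln(\Lambda/\delta)$. Second, the functions in Lemma \ref{lem:base} have a global DC decomposition with the stated constant, but Lemma \ref{lem:amplify} only controls the constant locally. It would be interesting to know whether Theorem \ref{thm:lower} persists for a global DC constant. Third, rule (P) is cheap, whereas rule (S) requires an $n$-dimensional integral. A steering rule with a similar bound that can be evaluated deterministically in polynomial time would make the factor $\sqrt{n}$ accessible in practice.

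\appendix

\section{Convex functions with prescribed kinks} \label{sec:appendix}

We use the chain rule for the mutual information $I$ and Pinsker's inequality \cite{CT2006}, both with natural logarithms. For random variables $Y$, $Z$ with finitely many values and a $\{0,1\}$-valued variable $X$, the latter gives
\begin{align} \label{eq:pinsker}
    \E\big[ (\E[X \mid Y,Z] - \E[X \mid Z])^2 \big] \leq \tfrac{1}{2} I(Y;X \mid Z).
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:interpolation}]
    The case $K = 1$ is trivial, so let $K \geq 2$. The claim is invariant under $e_k \mapsto -e_k$, so we may assume that $\ip{e_k}{x_k} \geq 0$. Let $\gamma_{ks} := \ip{e_k}{x_s - x_k}_+$. Then $\gamma_{ks} = 0$ for $s \leq k$.

    \emph{Step 1: Duality.} It suffices to find $q_k \in \R$ and $p_k \in B_{\sqrt{\ln K}}(0)$ with
    \begin{align} \label{eq:interp}
        q_s \geq q_k + \ip{p_k}{x_s - x_k} + \gamma_{ks} \quad \forall k \neq s,
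    \end{align}
    as we can then take $q(x) := \max_k \big( q_k + \ip{p_k}{x - x_k} + \ip{e_k}{x - x_k}_+ \big)$. A \emph{circulation} is a nonnegative matrix $(w_{ks})$ with zero diagonal, total sum $1$ and $\sum_s w_{ks} = \sum_s w_{sk}$ for all $k$. By Farkas' lemma, \eqref{eq:interp} can be solved for given $p_1,\dots,p_K$ if and only if
    \[
        \sum_{k,s} w_{ks}\gamma_{ks} + \sum_k \ip{p_k}{J_k} \leq 0, \quad \text{where } J_k := \sum_s w_{ks}(x_s - x_k),
    \]
    holds for all circulations. By the minimax theorem, it therefore suffices to show that every circulation satisfies
    \begin{align} \label{eq:dual}
        \sum_{k,s} w_{ks}\gamma_{ks} \leq S\sqrt{\ln K}, \quad \text{where } S := \sum_t \|J_t\|.
    \end{align}
    By continuity, we may assume that $w_{ks} > 0$ for all $k \neq s$.

    \emph{Step 2: A Markov chain.} For $h : \{1,\dots,K\} \rightarrow \R$ let $(Ah)(s) := \sum_t w_{ts}(h(t) - h(s))$. Since $w$ is a circulation,
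    \begin{align} \label{eq:green}
        \sum_s (Ah)(s) = 0 \quad \text{and} \quad \sum_t h(t)\ip{e_k}{J_t} = \sum_{s \geq k} (Ah)(s)\ip{e_k}{x_s},
    \end{align}
    where we used that $\ip{e_k}{x_s} = 0$ for $s < k$. Consider the irreducible Markov chain that jumps from $s$ to $t$ with probability proportional to $w_{ts}$, and write $\E_s$ for the expectation when it starts in $s$. Let $Z_k$ be the first state in $\{1,\dots,k\}$ that it visits, including the initial state, and let $Z_0 := 0$. Let $\Gamma_k := \{s : \gamma_{ks} > 0\}$. Set $X_k := 1$ if the first visit to $\{1,\dots,k\}$ happens by a jump from $\Gamma_k$ to $k$, and $X_k := 0$ otherwise.

    The function $h_k(s) := \E_s[X_k]$ is nonnegative and vanishes for $s \leq k$, so $(Ah_k)(s) \geq 0$ for these $s$. For $s > k$, conditioning on the first jump shows that $(Ah_k)(s) = -w_{ks}$ if $s \in \Gamma_k$, and $(Ah_k)(s) = 0$ otherwise. The first identity in \eqref{eq:green} now gives $(Ah_k)(k) \leq \sum_{s \in \Gamma_k} w_{ks}$. Since $\ip{e_k}{x_k} \geq 0$, the second one gives
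    \begin{align} \label{eq:gain}
        -\sum_t h_k(t)\ip{e_k}{J_t} \geq \sum_{s \in \Gamma_k} w_{ks}\ip{e_k}{x_s - x_k} = \sum_s w_{ks}\gamma_{ks}.
    \end{align}
    If $S = 0$, this proves \eqref{eq:dual}. Otherwise, let the initial state $Y$ take the value $t$ with probability $\|J_t\|/S$. Choose a function $\chi_k$ with $\chi_k(Z_{k-1}) = \E[X_k \mid Z_{k-1}]$, and let $\bar{h}_k(s) := \E_s[\chi_k(Z_{k-1})]$. Conditioning on the first jump shows that $(A\bar{h}_k)(s) = 0$ for all $s \geq k$. So by \eqref{eq:green}, we can replace $h_k$ by $h_k - \bar{h}_k$ in \eqref{eq:gain}. Summing over $k$ and using orthonormality and Jensen's inequality yields
    \[
        \sum_{k,s} w_{ks}\gamma_{ks} \leq \sum_t \|J_t\| \Big( \sum_k (h_k - \bar{h}_k)^2(t) \Big)^{1/2} \leq S \Big( \sum_k \E\big[ (h_k - \bar{h}_k)^2(Y) \big] \Big)^{1/2}.
    \]
    It remains to bound the last sum by $\ln K$.

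    \emph{Step 3: Entropy.} The variable $(h_k - \bar{h}_k)(Y)$ is the conditional expectation of $\E[X_k \mid Y, Z_{k-1}] - \E[X_k \mid Z_{k-1}]$ given $Y$. By Jensen's inequality, \eqref{eq:pinsker} and the chain rule,
    \begin{align} \label{eq:two_terms}
        2\,\E\big[ (h_k - \bar{h}_k)^2(Y) \big] \leq I(Y;X_k \mid Z_{k-1}) \leq I(Y;Z_k \mid Z_{k-1}) + I(Y;X_k \mid Z_k, Z_{k-1}).
    \end{align}
    By the strong Markov property, $Y$ and $Z_{k-1}$ are independent given $Z_k$. So the first term on the right-hand side equals $I(Y;Z_k) - I(Y;Z_{k-1})$.

    For the second term, let $F_k := (Z_1,X_1,\dots,Z_k,X_k)$, with $F_0$ constant. If $Z_k < k$, then $X_k = 0$. If $Z_k = k$, then $F_{k-1}$ is determined by the trajectory from the first visit to $k$ onwards, so conditionally on this event, it is independent of $(Y,X_k)$. Therefore
    \[
        I(Y;X_k \mid Z_k, Z_{k-1}) = I(Y;X_k \mid Z_k, F_{k-1}) \leq I(Y;F_k) - I(Y;F_{k-1}).
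    \]
    Thus the bounds for both terms in \eqref{eq:two_terms} telescope. Each of the two sums is at most the entropy of $Y$, which is at most $\ln K$. This proves \eqref{eq:dual}.
\end{proof}

\end{document}
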